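# Discovery probabilities under Gibbs–type priors: an expansion that is uniform in the size of the additional sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

In species sampling one often needs the probability that, after $n$ observations and $m$ further unobserved ones, the next individual belongs to a species seen exactly $k$ times. Favaro, Lijoi and Prünster found its Bayes estimator under Gibbs–type priors of index $\sigma\in(0,1)$. Their formula is elementary for the two–parameter Poisson–Dirichlet process, but in general its length grows with $m$. We give a new exact expression, whose first term is a Poisson–Dirichlet estimator, and we bound its truncation error uniformly in $m$. Let $j$ be the number of observed species. For fixed $k$ and $d$, the first $d$ terms have relative error $O\{(\mathcal I/(n-j))^{d/2}\}$ under every such prior, provided that a logarithmic measure $\mathcal I$ of prior–data conflict is a small fraction of $n-j$. For a log–concave class of priors, which contains the normalized generalized gamma process, we obtain explicit bounds that do not involve $\mathcal I$. It follows that, for every Gibbs–type prior of index $\sigma$ and every sample, the estimator is a mixture of Poisson–Dirichlet formulae with $\theta>-j\sigma$, up to a relative error $10(k+1)^2/(n-j\sigma)$, whenever this number is at most one. For fixed $\sigma$, neither the order in $n-j\sigma$ nor the quadratic growth in $k$ can be improved.

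*Key words and phrases:* Bayesian nonparametrics; Discovery probability; Gibbs–type priors; Hahn polynomials; Log–concavity; Two–parameter Poisson–Dirichlet process.

## 1 Introduction

An ecologist surveying a community, or a geneticist sequencing a library, has to decide whether further sampling is worth its cost. The answer depends on how often new or rare species will still turn up after the sample has been enlarged. Suppose that the species labels $X_1,X_2,\ldots$ are drawn independently from a discrete distribution with unknown proportions $(p_i)_{i\ge1}$. A basic sample of size $n$ has been recorded, and an additional sample of size $m$ is being considered. If $N_{i,n+m}$ is the frequency of species $i$ in the enlarged sample, the *$[m:k]$–discovery* is

$$U_{n+m}(k)=\sum_{i\ge1}p_i\,\mathbb 1\{N_{i,n+m}=k\}.$$

Its study goes back to Good (1953) for $m=0$ and to Good and Toulmin (1956) for $k=0$.

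Under the Gibbs–type priors of Gnedin and Pitman (2006), the posterior mean $\widehat U_{n+m}(k)$ was computed by Lijoi et al. (2007) for $k=0$ and by Favaro et al. (2012, Theorem 2) for all $k$. Cerquetti (2013) gave a shorter derivation. The formula combines up to $m+2$ weights of the prior with non–central generalized factorial coefficients. For the two–parameter Poisson–Dirichlet process the sum collapses. For other priors the weights are integrals, and evaluation becomes harder as $m$ grows.

Several approximations have since been proposed. Cerquetti (2012) gave large–$m$ approximations of the weights, without error bounds. For the Poisson–Dirichlet process, Favaro et al. (2016) obtained large–$m$ posterior limits of discovery probabilities, and Contardi et al. (2025) a Gaussian approximation for the number of new species. Closest to the present work are Arbel et al. (2017) and Arbel and Favaro (2021). The latter show that, for priors with a continuously differentiable tilting function, the one–step predictive probabilities take the Poisson–Dirichlet form to second order, almost surely as $n\to\infty$. That result concerns $m=0$ only.

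Here we treat all $m$ at once, to every order, and with bounds that hold at finite $n$. We write $\widehat U_{n+m}(k)$ as an exact sum of $m+1$ terms, of which the first $d$ need only $d+1$ weights. We bound the relative size of the remaining terms, for fixed $k$ and uniformly in $m$, under every Gibbs–type prior of index $\sigma\in(0,1)$ that is not in severe conflict with the data. For a log–concave class of priors the restriction on conflict disappears and the constants are explicit. This class contains the extreme points of the Gibbs family. The general estimator is therefore always close to a mixture of Poisson–Dirichlet estimators when $k^2$ is small compared with $n-j\sigma$, and we determine the order of the discrepancy.

Section 2 introduces the model and states the results. Section 3 evaluates the bounds for two genomic datasets. All proofs are in the Appendix.

## 2 Expansion of the $m$–step $k$–discovery estimator

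### 2.1 Preliminaries

Fix $\sigma\in(0,1)$ and let $(x)_s$ be the ascending factorial, read as $\Gamma(x+s)/\Gamma(x)$ when $s<0$. A Gibbs–type prior gives probability $V_{n,j}\prod_{r\le j}(1-\sigma)_{n_r-1}$ to each partition of $n$ observations into $K_n=j$ species with frequencies $n_1,\dots,n_j$. The weights satisfy

$$V_{n,j}=(n-j\sigma)V_{n+1,j}+V_{n+1,j+1}.\tag{1}$$

We exclude the degenerate possibility that the population has a single species. Let $f$ be the stable density with Laplace transform $e^{-s^\sigma}$, and put $F_c(t)=\Gamma(c)^{-1}\int_0^t y^{c-1}f(t-y)\,dy$. By Gnedin and Pitman (2006, Theorem 12) and Pitman (2003), these priors correspond to the probability measures $\gamma$ on $(0,\infty)$ through

$$V_{n,j}=\sigma^j\int_0^\infty t^{-n}\,\frac{F_{n-j\sigma}(t)}{f(t)}\,\gamma(dt).\tag{2}$$

We call the prior *extreme* if $\gamma$ is a point mass. We call it *log–concave* if it is extreme, or if $\gamma(dt)=h(t)f(t)\,dt$ with $x\mapsto h(e^x)$ log–concave. The Poisson–Dirichlet process, for which $h(t)\propto t^{-\theta}$, is one example.

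The basic sample contains $j$ species, of which $\ell_i$ have frequency $i$. Its largest frequency is $n^*$. Put

$$a=n-j\sigma,\qquad \lambda=\frac{V_{n,j}}{V_{n+1,j}},\qquad \delta_i=i+1-\sigma .$$

Then $\lambda>a\ge(1-\sigma)n$. The one–step estimators $q_i=\widehat U_{n+0}(i)$ are

$$q_0=1-\frac a\lambda,\qquad q_i=\frac{\ell_i(i-\sigma)}{\lambda}\quad(i\ge1).$$

Define

$$\Phi_{m,k}(\lambda)=\sum_iW_i,\qquad W_i=q_i\binom m{k-i}\frac{(\delta_i)_{k-i}\,(\lambda+1-\delta_i)_{m-k+i}}{(\lambda+1)_m},\tag{3}$$

where the sum is over those $i\ge0$ with $q_i>0$ and $0\le k-i\le m$.

For a given sample, (3) defines a function on $(a,\infty)$. Its value at $n+\theta$ is the Poisson–Dirichlet estimator of Favaro et al. (2012, Proposition 3). We keep this name on the whole range $\theta>-j\sigma$, although the underlying prior is proper only for $\theta>-\sigma$. For a probability measure $\mu$ on $(a,\infty)$ we write $\Phi_{m,k}(\mu)=\int\Phi_{m,k}(\lambda')\,\mu(d\lambda')$.

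### 2.2 Main results

Set $j_0=j+1$ and $j_i=j$ for $i\ge1$. Apart from $\lambda$, the prior enters the expansion only through

$$\varepsilon_{r,i}=\sum_{s=0}^r(-1)^s\binom rs(\lambda+r)_s\,\frac{V_{n+1+s,\,j_i}}{V_{n+1,\,j_i}} .\tag{4}$$

These coefficients do not depend on $m$ or $k$, and they are the same for all $i\ge1$. We also need

$$\omega_r(\delta)=\frac{\lambda+2r}{\lambda}\,\frac{(\lambda)_r(\delta)_r}{r!\,(\lambda+1-\delta)_r},\qquad
H_{r,i}=\omega_r(\delta_i)\sum_{s=0}^r\binom rs\frac{(\lambda+r)_s(m-r+1)_{r-s}}{(\lambda+m+1)_r}\,\frac{(i-k)_s}{(\delta_i)_s}.\tag{5}$$

Up to normalization, $H_{r,i}$ is a Hahn polynomial in $k-i$.

**THEOREM 1.** *For every Gibbs–type prior, every basic sample, every $m\ge0$ and every $0\le k\le n+m$,*

$$\widehat U_{n+m}(k)=\Phi_{m,k}(\lambda)+\sum_{r=1}^m\sum_iW_i\,\varepsilon_{r,i}H_{r,i}.\tag{6}$$

For the Poisson–Dirichlet process, (4) equals $(1-r)_r/(\lambda+1)_r$, so all the corrections vanish. In general, let $\widehat U^{[d]}_{n+m}(k)$ be (6) with the terms $r\ge d$ removed. In particular $\widehat U^{[1]}_{n+m}(k)=\Phi_{m,k}(\lambda)$. By (1), the truncated sum is determined by $V_{n,j},\dots,V_{n+d,j}$, however large $m$ is.

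The accuracy of the truncation is controlled by

$$\mathcal I=-\log\big\{\mathbb P[K_n=j]\;q_0(1-q_0)\big\}.$$

This quantity is large only if the observed number of species is unlikely under the prior, or if the one–step prediction is nearly degenerate.

**THEOREM 2.** *For all integers $d\ge1$ and $k\ge0$ there is a constant $M$, depending only on $d$ and $k$, with the following property. For every Gibbs–type prior and every basic sample with $n-j\ge M\mathcal I$,*

$$\big|\widehat U_{n+m}(k)-\widehat U^{[d]}_{n+m}(k)\big|\le M\Big(\frac{\mathcal I}{n-j}\Big)^{d/2}\,\Phi_{m,k}(\lambda)\qquad\text{for all }m\ge0 .$$

REMARK 1. If the data are generated by the model, the relative error is almost surely $O\{(\log n/n)^{d/2}\}$, uniformly in $m$ and with no regularity assumption on $\gamma$. Indeed, $j/n\to0$, and the Borel–Cantelli lemma shows that the observed $j$ eventually satisfies $\mathbb P[K_n=j]\ge n^{-3}$. Further, $U_n(0)\to0$, and $U_n(0)$ is at least the $(n+1)$–th largest proportion, which is of order $n^{-1/\sigma}$ (Pitman, 2003). Apply dominated convergence for conditional expectations to $U_n(0)$ and to $\min\{1,n^{2/\sigma}U_n(0)\}$. This gives $\frac12n^{-2/\sigma}\le q_0\le\frac12$ eventually, and so $\mathcal I=O(\log n)$. □

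For log–concave priors no condition on $\mathcal I$ is needed. We also obtain bounds for the cumulative discovery $\widehat U_{n+m,\tau}=\sum_{k\le\tau}\widehat U_{n+m}(k)$ and for all frequencies jointly. With $D=(a-1)/2$, put

$$e_1(K)=\frac{10K^2}{a},\qquad e_d(K)=\frac{2.7\,(K)_d}{\sqrt{d!\,D\,(D)_{d-1}}}\quad(d\ge2).$$

**THEOREM 3.** *Let the prior be log–concave and let $a\ge10$. The following hold for all $m\ge0$ and $d\ge1$.*

*(i) If $a\ge10(k+1)^2$, then*

$$\big|\widehat U_{n+m}(k)-\widehat U^{[d]}_{n+m}(k)\big|\le e_d(k+1)\,\Phi_{m,k}(\lambda).$$

*Moreover, $\widehat U_{n+m}(0)\le\Phi_{m,0}(\lambda)$.*

*(ii) If $K=1+\min(\tau,n^*)$ and $a\ge10K^2$, then*

$$\Big|\widehat U_{n+m,\tau}-\sum_{k\le\tau}\widehat U^{[d]}_{n+m}(k)\Big|\le e_d(K)\sum_{k\le\tau}\Phi_{m,k}(\lambda).$$

*(iii) Summing over all frequencies,*

$$\sum_{k=0}^{n+m}\big|\widehat U_{n+m}(k)-\Phi_{m,k}(\lambda)\big|\le\frac6a\sum_{i=0}^n(i+1)q_i .$$

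Every Gibbs–type prior is a mixture of extreme ones. This leads to a statement that assumes nothing about $\gamma$ or $\mathcal I$.

**COROLLARY 4.** *For every Gibbs–type prior and every basic sample with $a\ge10$, there is a probability measure $\mu$ on $(a,\infty)$, not depending on $m$ or $k$, such that*

$$\big|\widehat U_{n+m}(k)-\Phi_{m,k}(\mu)\big|\le\frac{10(k+1)^2}{a}\,\Phi_{m,k}(\mu)\tag{7}$$

*for all $m\ge0$ and all $k$ with $10(k+1)^2\le a$. Parts (ii), for $d=1$, and (iii) of Theorem 3 also hold with $\Phi_{m,k}(\mu)$ in place of $\Phi_{m,k}(\lambda)$. Furthermore,*

$$\widehat U_{n+m}(0)\ge(1-10/a)\,\Phi_{m,0}(\lambda)\qquad\text{for all }m\ge0.\tag{8}$$

Thus, among Gibbs–type priors that share $\sigma$ and the one–step prediction, the Poisson–Dirichlet formula is nearly the most pessimistic forecast of new species at every horizon. The last result shows that no choice of $\mu$ improves the order in (7).

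**THEOREM 5.** *For every basic sample with $a\ge10$ there is an extreme Gibbs–type prior such that every probability measure $\mu$ on $(a,\infty)$ satisfies*

$$\sup_{m\ge0}\Big|\log\frac{\widehat U_{n+m}(0)}{\Phi_{m,0}(\mu)}\Big|\ge\frac{\sigma(1-\sigma)}{17a}\tag{9}$$

*and, for every integer $1\le s\le a$,*

$$\max_{m\in\{0,s,2s\}}\Big|\log\frac{\widehat U_{n+m}(n^*+m)}{\Phi_{m,n^*+m}(\mu)}\Big|\ge\frac{\sigma s^2}{192a}.\tag{10}$$

In particular, fix $\sigma$ and consider samples with $n^*=o(\sqrt n)$. Mixtures of Poisson–Dirichlet estimators achieve vanishing relative error, over all priors, all $m$ and all $k\le k_n$, if and only if $k_n=o(\sqrt n)$.

### 2.3 The normalized generalized gamma process

This prior has $h(t)=e^{\beta^\sigma-\beta t}$ with $\beta\ge0$, and it is the normalized inverse Gaussian process when $\sigma=1/2$. It is log–concave, and (2) takes the familiar form

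$$V_{n,j}=\frac{\sigma^je^{\beta^\sigma}}{\Gamma(n)}\int_0^\infty v^{n-1}(\beta+v)^{j\sigma-n}e^{-(\beta+v)^\sigma}\,dv .$$

When $a\ge10(k+1)^2$, Theorem 3 shows that $d+1$ of these integrals give the whole curve $m\mapsto\widehat U_{n+m}(k)$ with error at most $e_d(k+1)\Phi_{m,k}(\lambda)$. The factor $e_d(k+1)$ does not involve $\beta$, so the bound remains valid when $\beta$ is fitted to the data. Since (4) is an alternating sum, the integrals should be computed with some extra digits.

## 3 An application to genomic data

Favaro et al. (2012) analysed two *Naegleria gruberi* libraries from Susko and Roger (2004). The aerobic library has $n=959$, $j=473$ and fitted index $\sigma=0.67$, so that $a=642.09$. The anaerobic library has $n=969$, $j=631$ and $\sigma=0.66$, so that $a=552.54$.

Table 1 reports the bounds of Theorem 3. They apply to the $[m:k]$–discovery and to the cumulative discovery with $\tau=k$, for every $m$ and every log–concave prior with the stated index.

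Table 1: *Relative truncation bounds $e_d(k+1)$, rounded upwards.*

| Library | $k$ | $d=4$ | $d=8$ | $d=12$ |
|---|---|---|---|---|
| Aerobic | 0 | $1.3\times10^{-4}$ | $5.0\times10^{-8}$ | $5.1\times10^{-11}$ |
| Aerobic | 3 | $4.5\times10^{-3}$ | $8.3\times10^{-6}$ | $2.3\times10^{-8}$ |
| Aerobic | 5 | $1.7\times10^{-2}$ | $6.4\times10^{-5}$ | $3.1\times10^{-7}$ |
| Anaerobic | 0 | $1.8\times10^{-4}$ | $9.1\times10^{-8}$ | $1.3\times10^{-10}$ |
| Anaerobic | 3 | $6.1\times10^{-3}$ | $1.5\times10^{-5}$ | $5.6\times10^{-8}$ |
| Anaerobic | 5 | $2.2\times10^{-2}$ | $1.2\times10^{-4}$ | $7.6\times10^{-7}$ |

Inequality (8) also measures the sensitivity of the published forecasts to the prior. Take any Gibbs–type prior with the same index and one–step prediction as the fitted Poisson–Dirichlet process. At every horizon, its probability of a new gene is at least 98.4% of the Poisson–Dirichlet value in the aerobic library, and at least 98.1% in the anaerobic one.

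## 4 Appendix

Write $B_{\delta,A'}$ for a beta variable with parameters $(\delta,A'-\delta)$ and $\beta_{\delta,A'}$ for its density, with $B_{\delta,\delta}=1$. Factors in a product of random variables are independent, so that $B_{\delta,D}B_{D,A'}$ has the law of $B_{\delta,A'}$. We reserve $A$ for $\lambda+1$.

For $x>1$ the digamma function satisfies

$$\frac1x+\frac1{2x^2}\le\psi'(x)\le\frac1{x-1},\qquad 0<-\psi''(x)\le\frac1{(x-1)^2}.$$

Hence, for a given $D>0$, the function $\Lambda(A')=\log\{\Gamma(D)\Gamma(A'-D)/\Gamma(A')\}$ satisfies

$$0<\Lambda''(A')\le\frac{D}{(A'-D-1)(A'-1)}\qquad(A'>D+1).\tag{11}$$

By *class $i$* we mean the event that the species of $X_{n+1}$ has frequency $i$ in the basic sample. Its posterior probability is $q_i$. For a fixed class, put

$$\delta=\delta_i,\qquad x=k-i,\qquad b=n+1-j_i\sigma\in(a,a+1],\qquad g(p)=\binom mxp^x(1-p)^{m-x},$$

and drop the index $i$ from $\varepsilon_{r,i}$ and $H_{r,i}$.

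Let $C$ have density on $(0,1)$ proportional to $c^{b-1}\int t^{-j_i\sigma}f((1-c)t)f(t)^{-1}\gamma(dt)$. By (2),

$$\mathbb E\,C^s=(b)_s\,\frac{V_{n+1+s,j_i}}{V_{n+1,j_i}}\qquad\text{for integers }s\ge j_i-n-1.\tag{12}$$

The variable $C$ is the posterior sample coverage after $n+1$ observations.

Two known ideas enter the first proof. One is the representation of a species proportion as the coverage times a beta variable (Arbel et al., 2017; James, 2023). The other is the correspondence between Jacobi and Hahn polynomials under binomial sampling (Diaconis et al., 2008). Jacobi expansions built from posterior moments were used for a different purpose by Arbel et al. (2016).

**Proof of Theorem 1.** Exchange $X_{n+1}$ and $X_{n+m+1}$. Then $\widehat U_{n+m}(k)$ is the posterior probability that the species of $X_{n+1}$ occurs $k$ times among the other $n+m$ observations.

Given $X_1,\dots,X_{n+1}$ in class $i$, the indicators that later observations equal $X_{n+1}$ are exchangeable. The first $s$ of them all equal one with probability

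$$(\delta)_s\frac{V_{n+1+s,j_i}}{V_{n+1,j_i}}=\mathbb E(CB_{\delta,b})^s .$$

By de Finetti's theorem, class $i$ therefore contributes $q_i\,\mathbb E\,g(CB_{\delta,b})$ to $\widehat U_{n+m}(k)$. Also, $W_i=q_i\,\mathbb E\,g(B_{\delta,A})$.

The Jacobi polynomials

$$R_r^\delta(p)=\sum_{s=0}^r\binom rs\frac{(\lambda+r)_s}{(\delta)_s}(-p)^s$$

are orthogonal for $\beta_{\delta,A}$, with squared norms $1/\omega_r(\delta)$ (Szegő, 1975, Chapter IV). For every $0<\delta'\le b$ and $c\in(0,1)$, the beta moments and (12) give

$$\mathbb E\,R_r^{\delta'}(cB_{\delta',b})=R_r^b(c),\qquad \mathbb E\,R_r^{\delta'}(CB_{\delta',b})=\mathbb E\,R^b_r(C)=\varepsilon_r .\tag{13}$$

The right–hand sides do not depend on $\delta'$. We shall later use this freedom to estimate $\varepsilon_r$ with a large $\delta'$.

Expanding the polynomial $g$ in the basis $(R_r^\delta)$ yields

$$\frac{\mathbb E\,g(cB_{\delta,b})}{\mathbb E\,g(B_{\delta,A})}=\sum_{r=0}^mR_r^b(c)\,\omega_r(\delta)\,h_r,\qquad h_r=\frac{\mathbb E\,(gR_r^\delta)(B_{\delta,A})}{\mathbb E\,g(B_{\delta,A})}.\tag{14}$$

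Here

$$h_r=\mathbb E\,R_r^\delta(B_{\delta+x,A+m})=\sum_{l=0}^r(-1)^l\binom rl\frac{(\lambda+r)_l}{(A+m)_l}\,\frac{(\delta+x)_l}{(\delta)_l}.$$

Insert the Chu–Vandermonde identity $(\delta+x)_l/(\delta)_l=\sum_s(-1)^s\binom ls(-x)_s/(\delta)_s$, and sum over $l$ by the same identity. This gives

$$h_r=\sum_{s=0}^r\binom rs\frac{(-x)_s}{(\delta)_s}\,\frac{(\lambda+r)_s}{(A+m)_s}\,\frac{(m-r+1)_{r-s}}{(A+m+s)_{r-s}},$$

so that $\omega_r(\delta)h_r=H_r$. Put $c=C$ in (14), take expectations, multiply by $W_i$ and sum over $i$. □

**LEMMA A1.** *Let $1\le K<A$.*

*(a) If $k+1\le K$, then $|H_r|\le\omega_r(K)$ for all $r\le m$.*

*(b) Suppose that $9K^2/2\le D<A$ and $\sum_{r\ge1}c_r^2\,\omega_r(D)\le\chi^2$. Then, for $d\ge1$,*

$$\sum_{r\ge d}|c_r|\,\omega_r(K)\le\frac{1.35\,\chi\,(K)_d}{\sqrt{d!\,D\,(D)_{d-1}}}.$$

*(c) If $A-\delta\ge1$ and $G\ge0$ is bounded and nonincreasing, then $|\mathbb E\,(GR_r^\delta)(B_{\delta,A})|\le\mathbb E\,G(B_{\delta,A})$.*

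*Proof.* (a) The coefficients of $(-x)_s/(\delta)_s$ in the sum in (5) are nonnegative, and they add up to one by Vandermonde's identity. Moreover,

$$(\delta)_r\,\frac{|(-x)_s|}{(\delta)_s}=|(-x)_s|\,(\delta+s)_{r-s}\le(\delta+x)_r\le(K)_r .$$

Together with $(A-\delta)_r\ge(A-K)_r$, this proves the claim.

(b) We have $(\lambda+2r)(\lambda)_r/\lambda\le(\lambda+2)_r$. Since $D\ge2K+1$, the arithmetic–geometric mean inequality, applied factor by factor, gives $(\lambda+2)_r(A-D)_r\le(A-K)_r^2$. Hence

$$\frac{\omega_r(K)^2}{\omega_r(D)}\le t_r:=\frac{(K)_r^2}{r!\,(D)_r}.$$

From $(K+r)^2\le(r+1)(r+K^2)$ we get $t_{r+1}/t_r\le(r+K^2)/(r+D)$. Gauss's summation formula then gives

$$\sum_{r\ge d}t_r\le t_d\sum_{l\ge0}\frac{(d+K^2)_l}{(d+D)_l}=t_d\,\frac{D+d-1}{D-K^2-1}.$$

Now use $D-K^2-1\ge5D/9$ and the Cauchy–Schwarz inequality.

(c) We use Sonin's method (Szegő, 1975, §7.31). Let $r\ge1$, and write $\beta=\beta_{\delta,A}$, $R=R_r^\delta$ and $\kappa=r(r+\lambda)$. Put

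$$I(p)=\int_0^p\beta,\qquad v(p)=\frac1{I(p)}\int_0^pR\beta .$$

Since $G$ is a mixture of indicators of initial intervals, it suffices to prove $|v|\le1$.

Let $z=I\,(R-v)$. The Jacobi equation $\{p(1-p)\beta R'\}'=-\kappa\beta R$ gives

$$v'=\frac{\beta z}{I^2},\qquad z'=-\frac{\kappa I^2v}{p(1-p)\beta}.$$

With $\rho=p(1-p)\beta^2/I^4$, it follows that $(v^2+\rho z^2/\kappa)'=\rho'z^2/\kappa$. The function

$$\frac{I(p)}{p\beta(p)}=\int_0^1s^{\delta-1}\Big(\frac{1-sp}{1-p}\Big)^{A-\delta-1}ds$$

is nondecreasing. Hence $\rho=\{(1-p)/p\}\,(p\beta/I)^2\,I^{-2}$ is nonincreasing, and so is $v^2+\rho z^2/\kappa$. As $p\downarrow0$ we have $v\to1$ and $R-v=O(p)$, so that $\rho z^2\to0$. Therefore $v^2\le1$. □

The next lemma supplies the constant $\chi$. Its proof combines a tangent argument in the style of Fradelizi (1997) with the use of convex order to compare entropies, as in Yu (2010).

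**LEMMA A2.** *Let $b\ge10$ and $1<D\le(b-1)/2$, and let $C$ be any random variable in $(0,1)$. Suppose that $P=CB_{D,b}$ has density $\pi(p)=p^{D-1}Q(1-p)$, where $y\mapsto Q(e^{-y})$ is log–concave on $(0,\infty)$. Put*

$$A_-=1+(b-1)\,\mathbb E\,C^{-1},\qquad A_+=b/\mathbb E\,C .$$

*Then:*

*(a) $b\le A_-\le A_+\le b(A_--1)/(b-1)$;*

*(b) $\mathbb E\,\varphi(P)\le\mathbb E\,\varphi(B_{D,A_+})$ for every convex $\varphi$ on $(0,1)$;*

*(c) $\pi\le4\beta_{D,A_-}$.*

*Proof.* The function $Q(1-p)$ is proportional to $\mathbb E[C^{1-b}(C-p)_+^{b-D-1}]$. It is continuous and nonincreasing in $p$, and it vanishes at the upper end of its support. By log–concavity it is bounded. Thus $\mathbb E P^{-1}<\infty$, and

$$\mathbb E P^{-1}=\frac{A_--1}{D-1}=\mathbb E B_{D,A_-}^{-1},\qquad \mathbb EP=\frac D{A_+}=\mathbb EB_{D,A_+}.$$

For every $A'$, the function $\log(\pi/\beta_{D,A'})$ is concave in $y=-\log(1-p)$. So the set $\{\pi>\beta_{D,A'}\}$ is an interval. The cut criterion of Karlin and Novikoff (1963) states that, if two densities have the same mean and the first exceeds the second exactly on an interval, then the first is smaller in convex order. This proves (b).

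Applied to $1/P$ and $1/B_{D,A_-}$, the criterion gives $\mathbb EP\le D/A_-$, that is, $A_-\le A_+$. The other inequalities in (a) follow from $C\le1$ and $\mathbb EC\,\mathbb EC^{-1}\ge1$.

For (c), let $\tilde\pi$ be the density of $Y=-\log(1-P)$. It is log–concave and vanishes at both ends of its support. Hence $\int\tilde\pi'=0$ and $\int y\tilde\pi'(y)\,dy=-1$. Regard $\phi=\log(\pi/\beta_{D,A_-})$ as a function of $y$. Then

$$\phi'(Y)=\frac{\tilde\pi'}{\tilde\pi}(Y)-\Big\{\frac{D-1}P-(A_--1)\Big\}.$$

It follows that $\mathbb E\phi'(Y)=0$ and

$$-\mathbb E[Y\phi'(Y)]=1+(D-1)\operatorname{Cov}(Y,P^{-1})\le1 .$$

Taking expectations in $\phi(y)\le\phi(Y)+\phi'(Y)(y-Y)$ gives

$$\sup\phi\le1+\mathrm{KL}(\pi\,\|\,\beta_{D,A_-}),\tag{15}$$

where KL is the Kullback–Leibler divergence.

Let $\mathsf h(A')$ be the differential entropy of $\log B_{D,A'}$. The entropy of $\log P=\log C+\log B_{D,b}$ is at least $\mathsf h(b)$. Applying (b) to the convex function $-\log\{p\,\beta_{D,A_-}(p)\}$, we obtain

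$$\mathrm{KL}(\pi\,\|\,\beta_{D,A_-})\le\mathsf h(A_+)-\mathsf h(b)+\mathrm{KL}(\beta_{D,A_+}\|\,\beta_{D,A_-}).$$

Direct differentiation gives $\mathsf h'(A')=\eta(A')-\eta(A'-D)$, where $\eta(z)=(z-1)\psi'(z)$. The bounds on $\psi'$ show that $1-\frac1{2(z-1)}\le\eta(z)\le1$. Hence

$$\mathsf h(A_+)-\mathsf h(b)=\int_{A_+-D}^{A_+}\eta-\int_{b-D}^b\eta\le\frac12\log\frac{b-1}{b-D-1}\le\frac{\log2}2 .$$

By (a), $A_+-A_-\le(A_--b)/(b-1)$. With (11), this gives

$$\mathrm{KL}(\beta_{D,A_+}\|\,\beta_{D,A_-})\le\frac{(A_+-A_-)^2}2\sup_{A'\ge A_-}\Lambda''(A')\le\frac D{2(b-1)^2}\le\frac1{36}.$$

So the right side of (15) is at most $1+\frac12\log2+\frac1{36}<\log4$. □

**Proof of Theorem 2.** Put $\nu=n-j$, $K=k+1$ and $\zeta=\sqrt{\nu/\mathcal I}$. Since $\mathcal I\ge\log4$ and $a\ge\nu$, we may assume that $\zeta$, $\nu$ and $a$ exceed any constant depending on $d$ and $k$. Implied constants below depend only on $d$ and $k$. We may also assume $m\ge d$, since otherwise there is no remainder.

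Fix a class $i$ occurring in (3). Put

$$\Psi(c)=\sum_{r=d}^mR_r^b(c)H_r,\qquad y=y(c)=\log\frac{\lambda c}{b-1}.$$

By (13), the class contributes $W_i\,\mathbb E\Psi(C)$ to the remainder. It is therefore enough to prove $\mathbb E|\Psi(C)|=O(\zeta^{-d})$.

*Step 1: a bound for fixed $c$.* We claim that

$$|\Psi(c)|=O\big(a^{-d/2}+|y|^de^{(2K+d)|y|}\big).\tag{16}$$

Lemma A2 applies to the constant $c$, because $(e^{-z}-1+c)_+$ is log–concave in $z$. In this case $A_-$ equals $A_c:=1+\lambda e^{-y}$.

Suppose first that $|y|\le1/(8K)$, and take $D=\min(a/8,y^{-2})$. Then $|A_c-A|\le2\lambda|y|\le\lambda/4$. By (11), $\Lambda''\le16D/(3\lambda^2)$ between $A$ and $2A_c-A$. Now (13) with $\delta'=D$, Bessel's inequality and Lemma A2(c) give

$$\sum_{r\ge0}R_r^b(c)^2\omega_r(D)\le16\int\frac{\beta_{D,A_c}^2}{\beta_{D,A}}=16\,e^{\Lambda(2A_c-A)+\Lambda(A)-2\Lambda(A_c)}\le16e^{22}.$$

Lemma A1(a),(b) yields $|\Psi(c)|=O(D^{-d/2})$, which implies (16).

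Suppose next that $|y|>1/(8K)$. Take $D=(b-1)/2$ in Lemma A2(c) and multiply the variables by $B_{\delta,D}$. This gives $\mathbb Eg(cB_{\delta,b})\le4\,\mathbb Eg(B_{\delta,A_c})$. The derivative of $\log\mathbb Eg(B_{\delta,A'})$ in $A'$ is

$$\{\psi(A')-\psi(A'-\delta)\}-\{\psi(A'+m)-\psi(A'+m-\delta-x)\}.$$

For $A'\ge b$, each expression in braces lies in $[0,2K/(A'-1)]$. So the full sum (14) lies in $[0,4e^{2K|y|}]$. For $r<d$ we have $|R^b_r(c)|\le(1+2e^y)^r$ and $|H_r|\le\omega_r(K)=O(1)$. Subtracting these $d$ terms from (14) proves (16), since $|y|$ is bounded away from zero.

*Step 2: concentration of $C$.* We have $\mathbb P[K_N=j]=V_{N,j}S_N$, where

$$S_N=\frac{N!}{j!}[z^N]\Big(\sum_{l\ge1}\frac{(1-\sigma)_{l-1}}{l!}z^l\Big)^j=\binom Nj\,\mathbb E(\xi_1+\dots+\xi_j)^{N-j}.$$

Here the $\xi$'s are independent, and each is the product of a uniform variable and a gamma variable of shape $1-\sigma$. Thus $\mathbb E\xi^l=(1-\sigma)_l/(l+1)$, which gives the second equality.

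Moment sequences of positive variables are log–convex, and $V_{n+s,j}\le1/S_{n+s}$. Hence there is $\varrho>0$ such that, for all integers $s\ge-\nu$,

$$m_s:=(a)_s\frac{V_{n+s,j}}{V_{n,j}}\le\frac{\varrho^{\,s}}{\mathbb P[K_n=j]}\,\frac{(a)_s(\nu+1)_s}{(n+1)_s}.$$

For real $|s|\le\nu/2$, the logarithm of the last fraction has second derivative at most $\psi'(a+s)+\psi'(\nu+1+s)\le8/\nu$. So there is $\bar c>0$ with

$$m_s\le\frac{\bar c^{\,s}e^{4s^2/\nu}}{\mathbb P[K_n=j]}\qquad(|s|\le\nu/2).$$

By (1), $V_{n+1+s,j}\le V_{n+s,j}/(a+s)$ and $V_{n+1+s,j+1}\le V_{n+s,j}$. Insert these inequalities in (12). For $|s|\le\nu/2$ we get

$$\mathbb EC^s\le\frac{m_s}{1-q_0}\quad(i\ge1),\qquad \mathbb EC^s\le\frac{(a+1-\sigma)_s}{(a)_s}\,\frac{m_s}{q_0}\le\frac{2m_s}{q_0}\quad(i=0).$$

Let $Z=\log(C/\bar c)$ and $s=\lceil\sqrt{\nu\mathcal I}\rceil$, so that $s\le2\sqrt{\nu\mathcal I}\le\nu/2$. Using the bounds at $\pm s$, we find in every class

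$$\mathbb Ee^{s|Z|}\le4e^{17\mathcal I}\le e^{18\mathcal I}.$$

Since $\zeta\le s/\mathcal I$, Jensen's inequality gives $\mathbb Ee^{\zeta|Z|}\le e^{18}$.

It remains to locate $\bar c$. For $i\ge1$, (12) gives $\mathbb Ee^{-Z}=\lambda\bar c/a$. By Jensen's inequality, $|\log(\lambda\bar c/a)|\le18/\zeta$. Also, $|\log\{a/(b-1)\}|\le1/(a-1)\le1/\zeta$. Thus

$$\mathbb Ee^{\zeta|y(C)|}\le e^{37}$$

in every class. Integrating (16), with $\zeta\ge2(2K+d)$ and $a\ge\zeta^2$, completes the proof. □

We now turn to log–concave priors. Put $L_c(t)=tF_c(t)/F_{c+1}(t)$. This is the derivative of $\log F_{c+1}$ with respect to $\log t$. The Laplace transform of $F_c$ is $s^{-c}e^{-s^\sigma}$, and differentiating it shows that

$$L_c=c+\sigma F_{c+1-\sigma}/F_{c+1}.\tag{17}$$

The first assertion of the next lemma is a case of the log–concavity properties of Wright functions studied by Ferreira and Simon (2024). We include a short proof along the lines of Yamazato (1978).

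**LEMMA A3.** *For $c>1$, the function $L_c$ is nonincreasing; equivalently, $z\mapsto F_{c+1}(e^z)$ is log–concave. Moreover, $L_{c+e}\ge L_c+e$ for every $e>0$.*

*Proof.* By (17), $\rho=F_c/F_{c+1}$ satisfies $\rho(t)\ge c/t$. So, for any $T>0$, it attains its minimum over $(0,T]$ at some point $t$. The function $\varphi=F_c-\rho(t)F_{c+1}$ is nonnegative and continuously differentiable on $[0,t]$, and it vanishes at both ends. Differentiating (17) and integrating by parts,

$$\frac{F_{c+1}(t)L_c'(t)}\sigma=F_{c-\sigma}(t)-\rho(t)F_{c+1-\sigma}(t)=\int_0^t\frac{\varphi'(s)\,ds}{\Gamma(1-\sigma)(t-s)^\sigma}=-\int_0^t\frac{\sigma\varphi(s)\,ds}{\Gamma(1-\sigma)(t-s)^{1+\sigma}}\le0 .$$

Thus $t\rho'(t)=L_c'(t)-\rho(t)<0$, which forces $t=T$. Hence $L'_c(T)\le0$.

For the second assertion, write

$$F_{c+1+e}(t)=\frac{t^e}{\Gamma(e)}\int_0^1(1-v)^{e-1}F_{c+1}(tv)\,dv .$$

Logarithmic differentiation shows that $L_{c+e}(t)-e$ is an average of the values $L_c(tv)$, $0<v<1$. Each of these is at least $L_c(t)$. □

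**Proof of Theorem 3.** Take $D=(a-1)/2$. By the definition of $C$, the density $\pi$ of $P=CB_{D,b}$ is $p^{D-1}Q(1-p)$, with

$$Q(e^{-y})\propto\int t^{D-n-1}\,\frac{F_{b-D}(te^{-y})}{f(t)}\,\gamma(dt).$$

Since $b-D>2$, Lemma A3 shows that this function of $y$ is log–concave when $\gamma$ is a point mass. When $\gamma=hf$, substitute $t=e^z$. The integrand is then jointly log–concave in $(y,z)$, and marginals of log–concave functions are log–concave (Prékopa, 1973). So Lemma A2 applies in every class.

We claim that, in every class,

$$|\varepsilon_1|\le\frac1a,\qquad\sum_{r\ge1}\varepsilon_r^2\,\omega_r(D)\le4 .\tag{18}$$

Note that $\varepsilon_1=1-A/A_+$. By (13) and Bessel's inequality, the sum in (18) is at most $\int\pi^2/\beta_{D,A}-1$.

*Classes $i\ge1$.* Here $b=a+1$, and (12) gives $A_-=A$. Lemma A2(c) yields $\int\pi^2/\beta_{D,A}\le4$. Lemma A2(a) yields

$$\lambda+1\le A_+=\frac{V_{n+1,j}}{V_{n+2,j}}\le\frac{(a+1)\lambda}a .\tag{19}$$

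These bounds imply (18).

*Class $i=0$.* Put

$$w=\frac{V_{n+1,j+1}}{V_{n+1,j}}=\lambda-a,\qquad w'=\frac{V_{n+2,j+1}}{V_{n+2,j}}=\frac{V_{n+1,j}}{V_{n+2,j}}-a-1 .$$

By (19), $w\le w'\le(a+1)w/a$. In the present class, therefore,

$$A_+=\frac{V_{n+1,j+1}}{V_{n+2,j+1}}=w+(a+1)\frac w{w'}\in[\lambda,\lambda+1].\tag{20}$$

This gives $|\varepsilon_1|\le1/\lambda$.

By Lemma A2(a), $A_-\le A$ and $A_--1\ge z$, where $z=\lambda(a-1)/a\ge a-1$. The ratio $\beta_{D,A_-}/\beta_{D,A}$ is proportional to $(1-p)^{A_--A}$, so it is convex. Parts (c) and (b) of Lemma A2 give

$$\int\frac{\pi^2}{\beta_{D,A}}\le4\int\frac{\beta_{D,A_+}\beta_{D,A_-}}{\beta_{D,A}}=4\,e^{\Lambda(A_++A_--A)+\Lambda(A)-\Lambda(A_+)-\Lambda(A_-)}.$$

The exponent is a second difference of $\Lambda$ with steps $A-A_+\le1$ and $A-A_-\le z/(a-1)$, and all its arguments are at least $z$. By (11), it is at most

$$\frac{z}{2(z-1)(z-D-1)}\le\frac9{56}.$$

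Since $4e^{9/56}<5$, (18) follows.

(i) Put $K=k+1$. The assumption gives $D\ge0.45a\ge9K^2/2$. By Lemma A1(a), the remainder in class $i$ is at most $W_i\sum_{r\ge d}|\varepsilon_r|\omega_r(K)$ in absolute value. So it suffices to show that

$$\sum_{r\ge d}|\varepsilon_r|\,\omega_r(K)\le e_d(K).\tag{21}$$

For $d\ge2$ this is Lemma A1(b) with $\chi=2$. For $d=1$, use (18) together with

$$\omega_1(K)=\frac{K(\lambda+2)}{\lambda+1-K}\le1.2K,\qquad e_2(K)\le\frac{8.5K^2}a .$$

For the last assertion of (i), set $g_m(\lambda')=(\lambda'+\sigma)_m/(\lambda'+1)_m$, which is nondecreasing in $\lambda'$. In class $0$, apply Lemma A2(b) to the convex function $p\mapsto\mathbb E(1-pB_{1-\sigma,D})^m$. By (20),

$$\widehat U_{n+m}(0)\le q_0\,g_m(A_+-1)\le q_0\,g_m(\lambda)=\Phi_{m,0}(\lambda).\tag{22}$$

(ii) Only classes $i\le\min(\tau,n^*)$ contribute, and these have $\delta<K$. Let $G(p)=\mathbb P[\mathrm{Bin}(m,p)\le\tau-i]$, which is nonincreasing. By (14),

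$$\sum_{k\le\tau}W_iH_r=q_i\,\omega_r(\delta)\,\mathbb E(GR_r^\delta)(B_{\delta,A}).$$

By Lemma A1(c), the absolute value of this sum is at most $\omega_r(K)\sum_{k\le\tau}W_i$. Now use (21).

(iii) Suppose that $\delta\le D$. The binomial probabilities $g$ add up to one over $x$. So, by (14) and orthogonality, class $i$ contributes at most

$$q_i\,\mathbb E\Big|\sum_{r=1}^m\varepsilon_r\omega_r(\delta)R_r^\delta(B_{\delta,A})\Big|\le q_i\Big\{\sum_{r\ge1}\varepsilon_r^2\,\omega_r(\delta)\Big\}^{1/2}.$$

We have $\omega_1(\delta)\le2\delta$, and $\omega_r(\delta)/\omega_r(D)\le(\delta)_2/(D)_2$ for $r\ge2$. By (18), the sum in braces is at most

$$\frac{2(i+1)}{a^2}+\frac{32(i+1)^2}{a^2-1}\le\frac{36(i+1)^2}{a^2}.$$

If $\delta>D$, the trivial bound $2q_i$ is already smaller than $6(i+1)q_i/a$. □

**Proof of Corollary 4.** By (2), $\widehat U_{n+m}(k)$ is the average, over the posterior law of $t$, of the estimators under the extreme priors. For the extreme prior at $t$, the ratio $V_{n,j}/V_{n+1,j}$ is $L_a(t)$. Let $\mu$ be the posterior law of $L_a(t)$, and integrate the bounds of Theorem 3 with $d=1$. This proves all assertions except (8).

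With $z=1/\lambda'$,

$$\Phi_{m,0}(\lambda')=(1-az)\prod_{l=0}^{m-1}\frac{1+(l+\sigma)z}{1+(l+1)z}.\tag{23}$$

Each factor is positive, decreasing and convex on $(0,1/a)$, so the product is convex in $z$. Averaging the one–step probabilities shows that the mean of $z$ under $\mu$ is $1/\lambda$. Jensen's inequality gives $\Phi_{m,0}(\mu)\ge\Phi_{m,0}(\lambda)$, and (7) then gives (8). □

**Proof of Theorem 5.** As $t\to\infty$ we have $F_c(t)\sim t^{c-1}/\Gamma(c)$ for $c\ge1$, so $L_a(t)\to a$. As $t\downarrow0$, $F_{a+1}$ vanishes faster than every power, so $L_a$ is unbounded. Choose $t$ with $L_a(t)=2a$, and take the extreme prior at $t$. Then $\lambda=2a$ and $q_0=1/2$.

Write $L_{a+l}=a+l+w_l$, so that $w_0=a$. By the Cauchy–Schwarz inequality, $\Gamma(c)F_c(t)$ is log–convex in $c$. Hence $L_c/c$ is nonincreasing in $c$, and $L_{a+l}\le2(a+l)$. By (17) and Lemma A3,

$$\frac{w_{l-1}}{w_l}=\frac{L_{a+l-\sigma}}{L_{a+l}}\le1-\frac\sigma{L_{a+l}}\qquad(l\ge1).\tag{24}$$

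In particular $w_l\ge a$. For $1\le l\le2a$ it follows that

$$w_l-w_{l-1}\ge\frac{\sigma w_l}{a+l+w_l}\ge\frac\sigma4,\qquad L_{a+l}\le6a.\tag{25}$$

*Proof of (9).* By (20) and (24), class $0$ has $A_+\le2a+1-\sigma/2$. So (22) gives $\widehat U_{n+m}(0)\le\frac12g_m(2a-\sigma/2)$.

Let $\epsilon$ be the supremum in (9). We may assume $\epsilon\le\sigma/(8a)$, since otherwise (9) holds. Let $\bar z$ be the mean of $1/\lambda'$ under $\mu$. The case $m=0$ gives $1-a\bar z\ge e^{-\epsilon}/2$, and hence $1/\bar z\ge2a(1-\epsilon)\ge2a-\sigma/4$. By the convexity of (23),

$$\tfrac12e^{-\epsilon}g_m(2a-\sigma/4)\le\Phi_{m,0}(\mu)\le\tfrac12e^{\epsilon}g_m(2a-\sigma/2).$$

Moreover,

$$(\log g_m)'(\lambda')=\sum_{l<m}\frac{1-\sigma}{(\lambda'+\sigma+l)(\lambda'+1+l)},$$

and this increases with $m$ to a limit that is at least $(1-\sigma)/(\lambda'+1)$. Therefore $2\epsilon\ge\sigma(1-\sigma)/\{4(2a+1)\}$, which implies (9).

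*Proof of (10).* Let $\epsilon$ be the maximum in (10). Only class $n^*$ contributes when $k=n^*+m$. Up to the common factor $\ell_{n^*}(n^*-\sigma)_{m+1}$, the two estimators are

$$\prod_{l=0}^mL_{a+l}^{-1}\qquad\text{and}\qquad\int\frac{\mu(d\lambda')}{(\lambda')_{m+1}} .$$

Let $\mu'$ be the probability measure proportional to $\mu(d\lambda')/\lambda'$, and put $x_m(\lambda')=1/(\lambda'+1)_m$. Divide by the case $m=0$. For $m=s$ and $m=2s$, we find that $\int x_m\,d\mu'$ is within a factor $e^{2\epsilon}$ of $\prod_{l=1}^mL_{a+l}^{-1}$.

The function $x_{2s}$ is a convex function of $x_s$. Indeed, $x_s$ decreases in $\lambda'$, and the slope

$$\frac{dx_{2s}}{dx_s}=\frac1{(\lambda'+s+1)_s}\,\frac{\sum_{l=1}^{2s}(\lambda'+l)^{-1}}{\sum_{l=1}^{s}(\lambda'+l)^{-1}}$$

also decreases in $\lambda'$. Its logarithmic derivative is at most $\frac1{\lambda'+1}-\frac{s+1}{\lambda'+2s}<0$.

Define $\bar w>0$ by $x_s(a+\bar w)=\int x_s\,d\mu'$. Jensen's inequality gives $x_{2s}(a+\bar w)\le\int x_{2s}\,d\mu'$. With $\Delta_l=\log\{(a+l+w_l)/(a+l+\bar w)\}$, we obtain

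$$\sum_{l=1}^s\Delta_l\ge-2\epsilon,\qquad\sum_{l=1}^{2s}\Delta_l\le2\epsilon .$$

If $\bar w\ge(w_s+w_{s+1})/2$, then (25) gives $-\Delta_l\ge\sigma(s-l+\frac12)/(24a)$ for $l\le s$. Summing yields $2\epsilon\ge\sigma s^2/(48a)$.

Otherwise, (25) gives $\Delta_l\ge\sigma(l-s-\frac12)/(24a)$ for $s<l\le2s$. Summing yields $4\epsilon\ge\sigma s^2/(48a)$. In both cases (10) follows. □
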